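\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\sinit}{\sigma_{\mathrm{init}}}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Complexity Analysis of the LS-ARC Line-Search Algorithm and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LS-ARC algorithm of Bergou, Diouane and Gratton is a line search along the quasi-Newton direction, obtained from adaptive cubic regularization by changing the norm at each iteration. Their main theorem bounds the number of iterations of its second-order version by $\mathcal{O}(\epsilon^{-3/2})$. We derive this bound directly from the quadratic equation satisfied by the step length. The proof needs no scaled norm, no eigenvalue estimate and no result on cubic regularization. It also improves the dependence on the angle parameter from $\epsilon_d^{-9/2}$ to $\epsilon_d^{-3/2}$. The printed theorem does need a correction: a two-dimensional example shows that the Cauchy test in the backtracking loop can force order $\epsilon^{-2}$ iterations. Our bound holds under the original assumptions once that test is deleted. If the test is kept, the bound holds whenever the regularization parameter stays bounded, which is what the original proof relies on.
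\end{abstract}

\section{Introduction}

Line searches, trust regions and cubic regularization are the usual ways of globalizing Newton's method for the minimization of a smooth nonconvex function. Cubic regularization goes back to Griewank \cite{Griewank}. Nesterov and Polyak \cite{NP} proved that, if the Hessian is Lipschitz continuous, it brings the gradient norm below $\epsilon$ in $\mathcal{O}(\epsilon^{-3/2})$ iterations. Cartis, Gould and Toint \cite{CGT} obtained the same order for an adaptive version (ARC), and Birgin \textit{et al.} \cite{BGMST} gave a compact analysis for models of any degree. This order is also attained by the line-search method of \cite{RW} and by the regularized Newton framework of \cite{CRS}.

For a positive definite model, measuring the cubic term in the energy norm makes the ARC step a multiple of the Newton step \cite{BDG17}. A damped Newton method of this kind is analyzed for convex functions in \cite{AICN}. Bergou, Diouane and Gratton \cite{BDG} extended the construction to indefinite models, assuming that the cosine of the angle between the quasi-Newton direction and the gradient is at least $\epsilon_d$ in absolute value. They called the resulting line search LS-ARC. Their main result \cite[Theorem 4.2]{BDG} is an $\mathcal{O}(\epsilon^{-3/2})$ bound for its second-order version.\footnote{All statements about \cite{BDG} refer to the arXiv version of May 2018.}

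The proof in \cite{BDG}, which is the only one we know, reduces the algorithm to ARC. It builds a positive definite matrix $M_k$ satisfying a secant equation, computes its eigenvalues, and deduces that the $M_k$-norms are uniformly equivalent to the Euclidean norm. It then translates the stopping rule for the cubic model and carries over three lemmas of \cite{BGMST}.

In this paper we dispense with the reduction. The step length solves a scalar quadratic equation. That equation gives, in one line each, a lower bound on the decrease of the quadratic model and an upper bound on its gradient. Taylor's formula and a telescoping sum then finish the proof.

Most of the ingredients are known. The quadratic equation and the decomposition of the model gradient that we use both occur in \cite[Theorem 3.1 and Proposition 4.1]{BDG}, and the equation also occurs in \cite{AICN}. The argument that bounds the regularization parameter and the final summation follow \cite{NP,CGT,BGMST}. Gratton and Toint \cite{GT} also avoid norm equivalence, by controlling the gradient of the unregularized model. Our observation is that the angle condition, applied to the quadratic equation, supplies this control directly, so that $M_k$ is never needed.

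The direct argument also exposes an error. LS-ARC increases the regularization parameter when either a ratio test or a Cauchy test fails, but the bound on this parameter that \cite{BDG} quotes from \cite{BGMST} accounts only for the ratio test. We show that the theorem, read literally, is false, even with exact Hessians and exact linear solves. What we prove is therefore the corrected theorem. Section~\ref{sec:compare} lists every difference from the printed statement.

Section~\ref{sec:algo} describes the algorithm in Euclidean terms. Section~\ref{sec:step} establishes the two estimates on the step, and Section~\ref{sec:complexity} deduces the complexity bound. The counterexample, on which the proof does not depend, is in Section~\ref{sec:cauchy}. Section~\ref{sec:conclusions} concludes.

\section{The LS-ARC Algorithm Without the $M_k$-Norm}
\label{sec:algo}

The problem is to minimize $f:\real^n\to\real$, and $\|\cdot\|$ is the Euclidean norm. At an iterate $x_k$ with $g_k=\nabla f(x_k)\neq0$, a symmetric matrix $B_k$ defines the model
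\[
m_k^Q(s)=f(x_k)+g_k^\top s+\tfrac12 s^\top B_ks .
\]
The search direction $s_k^Q$ solves $B_ks=-g_k$ approximately and satisfies $g_k^\top s_k^Q\ne0$. Its residual is $r_k=g_k+B_ks_k^Q$. Given a scaling $\beta_k>0$, each value $\sigma>0$ of the regularization parameter defines a trial step $s=\delta s_k^Q$ through
\begin{equation}\label{eq:delta}
w=\sigma\beta_k^{3/2},\qquad
t=\frac{w\|s_k^Q\|^3}{|g_k^\top s_k^Q|},\qquad
\delta=\frac{2}{1-\sign(g_k^\top s_k^Q)\sqrt{1+4t}} .
\end{equation}
The signs of $\delta$ and $g_k^\top s_k^Q$ are opposite, so $g_k^\top s<0$. As $\sigma$ grows to infinity, $|\delta|$ decreases to zero.

In \cite{BDG}, a trial step must pass the \emph{ratio test}
\begin{equation}\label{eq:ratio}
f(x_k)-f(x_k+s)\ \ge\ \eta\,\bigl(f(x_k)-m_k^Q(s)\bigr)
\end{equation}
and the \emph{Cauchy test}
\begin{equation}\label{eq:cauchy}
m_k^Q(s)+\frac w3\|s\|^3\ \le\ \min_{\tau\ge0}\left\{m_k^Q\Bigl(-\tau\frac{g_k}{\|g_k\|}\Bigr)+\frac{\sigma\chi_k^{3/2}}{3}\,\tau^3\right\},
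\end{equation}
where
\[
\chi_k=\beta_k\left(\frac52-\frac32c_k^2+\frac{2(1-c_k^2)^2}{c_k^2}\right),
\qquad c_k=\frac{g_k^\top s_k^Q}{\|g_k\|\|s_k^Q\|}.
\]
This is condition (7) of \cite{BDG}, written with the values $\|s_k^Q\|_{M_k}^2=\beta_k\|s_k^Q\|^2$ and $\|g_k\|_{M_k}^2=\chi_k\|g_k\|^2$ that the algorithm uses. The second-order version also requires the linear system to be solved accurately enough that
\begin{equation}\label{eq:residual}
\|r_k\|\ \le\ \zeta\,|\delta_k|\,\|s_k^Q\|^2,
\end{equation}
where $\delta_k$ is the accepted step length.

\begin{algorithm}[!ht]
\caption{\bf Second-order LS-ARC, with or without the Cauchy test.}
\label{algo}
\KwData{$x_0\in\real^n$, $\eta,\epsilon_d\in(0,1)$, $\zeta>0$, $0<\nu_1\le1<\nu_2$, $0<\beta_{\min}<\beta_{\max}$ and $0<\sigma_{\min}\le\sinit$.}
$\sigma\leftarrow\sinit$\;
\For{$k=0,1,\ldots$, as long as $g_k\ne0$}{
Pick $\beta_k\in(\beta_{\min},\beta_{\max})$ and a direction $s_k^Q$, subject to (\ref{eq:residual})\;
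\While{the trial step (\ref{eq:delta}) fails (\ref{eq:ratio}), or the Cauchy test is in use and the step fails (\ref{eq:cauchy})}{
$\sigma\leftarrow\nu_2\sigma$\;
}
Denote the accepted values by $\sigma_k$, $w_k$, $\delta_k$ and $s_k$\;
$x_{k+1}\leftarrow x_k+s_k$ and $\sigma\leftarrow\max\{\nu_1\sigma_k,\sigma_{\min}\}$\;
}
\end{algorithm}

With the Cauchy test, Algorithm~\ref{algo} is the method $\mbox{LS-ARC}_{\mathrm{(s)}}$ of \cite[Algorithm 3]{BDG}. In both versions, $\sigma\ge\sigma_{\min}$ throughout.

\section{On the Step Length}
\label{sec:step}

In \cite[Assumption 3.1]{BDG}, the direction $s_k^Q$ satisfies an angle condition and is a stationary point of $m_k^Q$, over $\real^n$ or over a subspace. Such a point is orthogonal to its residual, and we need nothing more.

\begin{assumption}\label{asm:d}
For all $k$, $\ r_k^\top s_k^Q=0$ and $|g_k^\top s_k^Q|\ge\epsilon_d\|g_k\|\|s_k^Q\|>0$.
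\end{assumption}

The following lemma takes the place of the scaled norm.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{asm:d}, every trial step of Algorithm~\ref{algo} satisfies
\begin{equation}\label{eq:decrease}
f(x_k)-m_k^Q(s)\ \ge\ \tfrac12\,w\|s\|^3,
\end{equation}
and the accepted step satisfies
\begin{equation}\label{eq:gradient}
\|g_k+B_ks_k\|\ \le\ (\zeta+w_k/\epsilon_d)\,\|s_k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:delta}), $(2/\delta-1)^2=1+4t$, that is, $1-\delta=t\delta^2$. Since $s=\delta s_k^Q$, this reads
\begin{equation}\label{eq:key}
(1-\delta)\,|g_k^\top s|=w\|s\|^3 .
\end{equation}
By the definition of $r_k$,
\begin{equation}\label{eq:split}
g_k+B_ks=(1-\delta)g_k+\delta r_k .
\end{equation}
Take the inner product of (\ref{eq:split}) with $s$, and use (\ref{eq:key}) and $g_k^\top s<0$:
\begin{equation}\label{eq:pred}
2\bigl(f(x_k)-m_k^Q(s)\bigr)=-g_k^\top s-s^\top(g_k+B_ks)=|g_k^\top s|+w\|s\|^3-\delta\,r_k^\top s .
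\end{equation}
The last term vanishes, which proves (\ref{eq:decrease}).

Now take norms in (\ref{eq:split}) at the accepted step. The angle condition and (\ref{eq:key}) give $0\le(1-\delta_k)\|g_k\|\le w_k\|s_k\|^2/\epsilon_d$, and (\ref{eq:residual}) gives $|\delta_k|\|r_k\|\le\zeta\|s_k\|^2$. This proves (\ref{eq:gradient}).
\end{proof}

\section{Complexity Analysis}
\label{sec:complexity}

\subsection{The Iteration Bound}

The remaining hypotheses are those of \cite[Theorem 4.2]{BDG}.

\begin{assumption}\label{asm:f}
The function $f$ is of class $C^2$ and bounded below by $\flow$, and $\nabla^2f$ is Lipschitz continuous with constant $L\ge0$.
\end{assumption}

\begin{assumption}\label{asm:B}
There is $C\ge0$ such that $\|(\nabla^2f(x_k)-B_k)s_k\|\le C\|s_k\|^2$ for all $k$.
\end{assumption}

Every trial step $s$ of iteration $k$ equals $\lambda s_k$ for some $\lambda\ge1$, so it also satisfies $\|(\nabla^2f(x_k)-B_k)s\|\le C\|s\|^2$. Taylor's formula therefore gives
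\begin{align}
f(x_k+s)-m_k^Q(s)&\le(L/6+C/2)\,\|s\|^3,\label{eq:taylor0}\\
\|\nabla f(x_k+s)-g_k-B_ks\|&\le(L/2+C)\,\|s\|^2.\label{eq:taylor1}
\end{align}

\begin{lemma}\label{lem:sigma}
Let Assumptions \ref{asm:d}, \ref{asm:f} and \ref{asm:B} hold. Suppose that the Cauchy test is omitted or, more generally, that it never rejects a step satisfying (\ref{eq:ratio}). Then every backtracking loop ends, and for all $k$
\begin{equation}\label{eq:sigmamax}
\sigma_k\ \le\ \max\left\{\sinit,\ \frac{\nu_2\,(L/3+C)}{(1-\eta)\,\beta_{\min}^{3/2}}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
As $\sigma\to\infty$, the actual and predicted reductions in (\ref{eq:ratio}) both equal $|\delta||g_k^\top s_k^Q|+o(\delta)$. Since $\eta<1$, the loop ends. If a trial step fails (\ref{eq:ratio}), then (\ref{eq:decrease}) and (\ref{eq:taylor0}) yield
\[
\tfrac12(1-\eta)w\|s\|^3\le(1-\eta)\bigl(f(x_k)-m_k^Q(s)\bigr)<f(x_k+s)-m_k^Q(s)\le\tfrac12(L/3+C)\|s\|^3 .
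\]
Hence $\sigma$ is multiplied by $\nu_2$ only when $(1-\eta)\sigma\beta_{\min}^{3/2}<L/3+C$. No other update increases it.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions \ref{asm:d}, \ref{asm:f} and \ref{asm:B} hold, and run Algorithm~\ref{algo} with or without the Cauchy test. Let $\sigma_{\max}$ be any upper bound on the $\sigma_k$. Without the Cauchy test, one may always take the right-hand side of (\ref{eq:sigmamax}). Then, for every $\epsilon>0$, at most
\[
N=\left\lfloor\kappa\,\frac{f(x_0)-\flow}{\epsilon^{3/2}}\right\rfloor,
\qquad
\kappa=\frac{2\bigl(L/2+C+\zeta+\sigma_{\max}\beta_{\max}^{3/2}\,\epsilon_d^{-1}\bigr)^{3/2}}{\eta\,\sigma_{\min}\,\beta_{\min}^{3/2}},
\]
iterations end at a point where the gradient norm exceeds $\epsilon$. In particular, $\|g_k\|\le\epsilon$ for some $k\le N+1$.
\end{theorem}

\begin{proof}
Adding (\ref{eq:gradient}) and (\ref{eq:taylor1}) gives
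\[
\|g_{k+1}\|\le\bigl(L/2+C+\zeta+\sigma_{\max}\beta_{\max}^{3/2}\,\epsilon_d^{-1}\bigr)\|s_k\|^2 .
\]
Together with (\ref{eq:ratio}) and (\ref{eq:decrease}), this implies
\[
f(x_k)-f(x_{k+1})\ \ge\ \tfrac12\,\eta\,\sigma_{\min}\beta_{\min}^{3/2}\|s_k\|^3\ \ge\ \|g_{k+1}\|^{3/2}/\kappa .
\]
Summing over $k$, we get $\sum_k\|g_{k+1}\|^{3/2}\le\kappa\,(f(x_0)-\flow)$. At most $N$ terms of this sum can exceed $\epsilon^{3/2}$.
\end{proof}

\subsection{Comparison with the Original Statement}
\label{sec:compare}

Theorem 4.2 of \cite{BDG} has, in place of $\kappa$, the constant
\[
\kappa_{\mathrm s}=\frac{6\sqrt2\,\bigl(L+C+\zeta+2\sqrt2\,\sigma_{\max}\beta_{\max}^{3/2}\,\epsilon_d^{-3}\bigr)^{3/2}}{\eta\,\sigma_{\min}\,\beta_{\min}^{3/2}},
\]
where $\sigma_{\max}$ is the upper bound on $\sigma_k$ asserted in \cite[Lemma 4.1]{BDG}, namely
\begin{equation}\label{eq:printed}
\max\left\{\sinit,\ \frac{3\nu_2L}{2(1-\eta)}\right\}.
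\end{equation}
For the same $\sigma_{\max}$ we have $\kappa\le\kappa_{\mathrm s}/(3\sqrt2)$, and $\kappa$ grows like $\epsilon_d^{-3/2}$ rather than $\epsilon_d^{-9/2}$. Thus Theorem~\ref{th:main} improves the printed constant on every run for which the asserted bound on $\sigma_k$ is true. Our statement departs from the printed one in three ways.

\begin{enumerate}
\item \emph{The Cauchy test.} We prove a bound on $\sigma_k$ only when this test causes no additional rejection. Without that restriction, the order $\epsilon^{-3/2}$ is itself false (Theorem~\ref{th:example}).

\item \emph{The value of $\sigma_{\max}$.} Even without the Cauchy test, (\ref{eq:printed}) need not bound $\sigma_k$. Indeed, multiply $\sinit$ and $\sigma_{\min}$ by $\lambda$ and all the $\beta$'s by $\lambda^{-2/3}$. The trial steps do not change, and for large $\lambda$ the value (\ref{eq:printed}) equals the new $\sinit$. It is then exceeded as soon as the first trial step is rejected. The valid bound (\ref{eq:sigmamax}) is no larger than (\ref{eq:printed}) when $2(L+3C)\le9L\beta_{\min}^{3/2}$, for instance with exact Hessians and $\beta_{\min}\ge1/2$.

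\item \emph{The last iteration.} The printed count leaves out the iteration that reaches the target. For $f(x)=\mu x^2/2$, $x_0=2\epsilon/\mu$ and $\mu$ large, that count is zero although $|f'(x_0)|>\epsilon$.
\end{enumerate}

The description of the algorithm in \cite{BDG} admits two other readings, and the same proof covers each of them.

\begin{remark}
Suppose that (\ref{eq:residual}) is checked only for the first trial value $\delta'$ of an iteration. The product $t|\delta|=\frac12\bigl(\sqrt{1+4t}+\sign(g_k^\top s_k^Q)\bigr)$ increases with $t$, so $|\delta'|\le(\sigma_{\max}/\sigma_{\min})|\delta_k|$. Lemma~\ref{lem:sigma} does not use (\ref{eq:residual}). Hence Theorem~\ref{th:main} holds with $\zeta\sigma_{\max}/\sigma_{\min}$ in place of $\zeta$.
\end{remark}

\begin{remark}
Suppose instead that $r_k^\top s_k^Q\neq0$ is allowed. Accept a step only if it also satisfies $f(x_k)-m_k^Q(s)\ge w\|s\|^3/3$, a condition implied by (\ref{eq:cauchy}) with $\tau=0$. By (\ref{eq:key}), this condition holds as $\sigma\to\infty$. Since (\ref{eq:residual}) gives $|\delta\,r_k^\top s|\le\zeta\|s\|^3$ for every trial step, (\ref{eq:pred}) shows that it holds whenever $w\ge3\zeta$. Using it in place of (\ref{eq:decrease}) proves Theorem~\ref{th:main} with $3\kappa/2$ in place of $\kappa$, and Lemma~\ref{lem:sigma} with $\max\{(L+3C)/2,\ 3(1-\eta)\zeta\}$ in place of $L/3+C$.
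\end{remark}

\section{On the Cauchy Test}
\label{sec:cauchy}

Near a saddle point, the curvature can be positive along the Newton direction and negative along the gradient. The Newton step may then beat the Cauchy step only after both have been made very short. The next example stays in this situation at every iteration.

\begin{theorem}\label{th:example}
Let $0<\epsilon\le1/2$ and $0<\epsilon_d\le1/2$, and set
\[
f(u,v)=\tfrac12\epsilon^2u^2-\tfrac12v^2+\tfrac16\max\{|v|-1,0\}^3,\qquad x_0=(2/\epsilon,\ 2\epsilon).
\]
Run Algorithm~\ref{algo} with the Cauchy test, $B_k=\nabla^2f(x_k)$, $s_k^Q=-B_k^{-1}g_k$, and any admissible values of the other parameters. Then (\ref{eq:residual}) and Assumptions \ref{asm:d}, \ref{asm:f} and \ref{asm:B} hold, with $L=1$, $C=0$, $\|B_k\|=1$ and $f(x_0)-\flow\le6$. Nevertheless, every iterate with $k\le\epsilon^{-2}/140$ has $\|g_k\|>\epsilon$.
\end{theorem}

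\begin{proof}
The Hessian $\diag(\epsilon^2,\,-1+\max\{|v|-1,0\})$ is $1$-Lipschitz. The minimum of $f$ is $-11/6-\sqrt3>-4$, attained at $u=0$, $|v|=2+\sqrt3$, and $f(x_0)<2$. Clearly $r_k=0$, and we may take $C=0$.

Suppose that $x_k=\theta_kx_0$ with $0<\theta_k\le1$, as is the case for $k=0$. Then
\[
B_k=\diag(\epsilon^2,-1),\quad g_k=2\epsilon\theta_k(1,-1),\quad s_k^Q=-x_k,\quad g_k^\top s_k^Q=-4\theta_k^2(1-\epsilon^2)<0 .
\]
Hence $0<\delta_k<1$, and $x_{k+1}=\theta_{k+1}x_0$ with $\theta_{k+1}=(1-\delta_k)\theta_k$. By induction these formulas hold at every iterate. They give
\[
c_k^2=\frac{(1-\epsilon^2)^2}{2(1+\epsilon^4)}\ge\frac14,\qquad
\frac{g_k^\top B_kg_k}{\|g_k\|^2}=\frac{\epsilon^2-1}{2}\le-\frac38,\qquad
s_k^\top B_ks_k=-\delta_k^2\,g_k^\top s_k^Q>0 .
\]
The first inequality yields Assumption~\ref{asm:d}. It also yields $\chi_k\le7\beta_k$, so that $\sigma_k\chi_k^{3/2}\le27w_k$.

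Put $\ell=\|s_k\|$. The left-hand side of (\ref{eq:cauchy}) is at least $f(x_k)-\|g_k\|\ell$. Bounding the right-hand side by its value at $\tau=\ell/3$, we obtain
\[
-\|g_k\|\ell\ \le\ -\frac{\|g_k\|\ell}{3}-\frac{\ell^2}{48}+\frac{w_k\ell^3}{3}\ \le\ -\frac{\ell^2}{48},
\]
because $w_k\ell^3\le\|g_k\|\ell$ by (\ref{eq:key}). Thus $\ell\le48\|g_k\|=96\sqrt2\,\epsilon\theta_k$. Since $\|s_k^Q\|\ge2\theta_k/\epsilon$, it follows that $\delta_k\le48\sqrt2\,\epsilon^2<70\epsilon^2$. For $k\le\epsilon^{-2}/140$ we conclude that $\theta_k\ge1-70k\epsilon^2\ge1/2$, and so $\|g_k\|=2\sqrt2\,\epsilon\theta_k>\epsilon$.
\end{proof}

For fixed algorithmic parameters, $\kappa_{\mathrm s}\,(f(x_0)-\flow)$ is bounded independently of $\epsilon$ in this family. The bound of \cite[Theorem 4.2]{BDG} is therefore violated for all small $\epsilon$. The function agrees with its quadratic model at every trial point, so the ratio test never fails and every rejection is due to the Cauchy test.

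\section{Conclusions}
\label{sec:conclusions}

The $\mathcal{O}(\epsilon^{-3/2})$ bound for the second-order LS-ARC algorithm follows from the scalar identity (\ref{eq:key}), the angle condition and Taylor's formula. The scaled norm explains where the step length comes from, but the analysis is shorter without it and gives a smaller constant. The Cauchy test should be removed from the backtracking loop: the bound does not need it, and enforcing it can cost order $\epsilon^{-2}$ iterations.

We have not examined the $\mathcal{O}(\epsilon^{-2})$ bounds or the trust-region variant in \cite{BDG}. We also leave open whether the factor $\epsilon_d^{-3/2}$ can be improved.

\end{document}
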